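\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mech}[2]{\par\medskip\noindent\framebox{\parbox{0.97\textwidth}{%
\begin{center}\textbf{#1}\end{center}
\begin{flushright}Strategy-proofness: Yes\\ Individual rationality: Yes\\
Ex post budget balance: Yes\end{flushright}#2}}\par\medskip}

\begin{document}

\title{Deterministic Cost Sharing of a Public Project\\ with Near-Optimal Release Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a binary excludable public project that is funded by releasing it
later to agents who pay less. No agent values the project above its cost. The
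prior-free benchmark is the {\em optimal deadline} $D^*$, the shortest premium
period for which some group of agents would split the cost equally. The best
known strategy-proof mechanism is randomized, and its guarantee on the expected
maximum delay is $4D^*$.

We first give a {\em deterministic} strategy-proof, individually rational and
ex post budget balanced mechanism whose maximum delay is at most $1.57D^*$ on
every type profile. A deterministic refinement keeps this guarantee and also
achieves the ratio $1+(\sqrt{2/\pi}+o(1))\sqrt{D^*}$ as $D^*\to0$.

We next prove lower bounds for guarantees that hold for all numbers of agents.
No deterministic mechanism has a ratio below $1.497$, and no randomized
mechanism has a ratio below $1.34$. The coefficient $\sqrt{2/\pi}$ is optimal,
even with randomization. Finally, for i.i.d.\ types with a positive continuous
density, our prior-free mechanism minimizes the expected maximum delay up to a
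factor $1+o(1)$ as the number of agents grows.
\end{abstract}

\section{Introduction}

In the public project problem, a group of agents decides whether to buy
something that all of them can use. If the project is {\bf excludable}, the
threat of exclusion can be used to collect payments. Guo, Goel, Wang, Yang and
Babar~\cite{Guo23} study a milder threat, under which an agent who pays less
receives the project after a {\bf delay}. Their motivating example is crowd
funded security information, which should reach the whole community as soon as
its cost allows. The objectives are the longest wait ({\em max-delay}) and the
total wait ({\em sum-delay}).

Without a prior, the benchmark is the {\bf optimal deadline mechanism}. It
finds the shortest premium period $D^*$ for which some group is willing to split
the cost, and the other agents wait until $D^*$. This mechanism is undominated
but manipulable. The strategy-proof substitute in~\cite{Guo23} divides the
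agents into two random groups. It is $4$-competitive for max-delay if the
benchmark has at least one free rider, and $8$-competitive for sum-delay if at
least half of the agents are free riders.

We first propose the {\bf sliding deadline mechanism}, which lowers these
ratios to $1.57$ and $3.14$ in the same model and under the same assumptions.
It is deterministic. We design the payments first, so that they cover the cost
exactly, and then derive the release times that make them truthful. A little
under half of the cost is collected by serial cost sharing over a range of
deadlines that moves with $D^*$. The rest is collected by a new {\em resampling
rule}. Each agent's contribution to that rule is raised within the period that
would be the optimal deadline if she had the highest possible type. The project
is built only when $D^*\le1/1.49$. On the other profiles every delay is $1$,
which is within the ratio.

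We next refine the mechanism for large markets. The refinement is still
deterministic and $1.57$-competitive, and its ratio is at most
$1+\sqrt{2D^*/\pi}+O((D^*)^{7/12})$.

We then bound what any mechanism can guarantee for all numbers of agents. The
best deterministic max-delay ratio is at least $1.497$, so our ratio is within
$5\%$ of it. The best randomized ratio is at least $1.34$. The second-order
term $\sqrt{2D^*/\pi}$ is exactly optimal, even among randomized mechanisms.

Lastly, we turn to i.i.d.\ types with a positive continuous density.
In~\cite{Guo23}, a mechanism tuned to the prior is shown to have expected
max-delay tending to $0$. We show that the optimal value is $(1+o(1))/(nR^*)$,
where $R^*$ is the best posted-price revenue from one agent, and that our
mechanism attains it without knowing the prior.

\section{Related Research}

Moulin~\cite{Moulin94} introduced serial cost sharing for excludable public
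goods, and Ohseto~\cite{Ohseto00} characterized the strategy-proof mechanisms
for binary projects without delays. The ratios $4$ and $8$ are due to Guo, Yang
and Babar~\cite{Guo20}, and the results on expected delay are due to Wang and
Guo~\cite{Wang21}. Both appear in~\cite{Guo23}. We know of no later improvement
of these ratios and of no earlier lower bound on them.

We borrow several ideas from competitive auctions for digital goods. The
two-group mechanism is an analogue of the random sampling auction of Fiat
{\em et al.}~\cite{Fiat02}, and we also use a sample to estimate the size of the
market. Our range of deadlines averages over the randomly rounded revenue
estimate of Goldberg and Hartline~\cite{GH03}. Our lower bounds use the equal
revenue distribution, following Goldberg {\em et al.}~\cite{GHKS04}. Chen,
Gravin and Lu~\cite{CGL14} found the optimal digital goods auction by describing
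auctions through monotone payments and their equal revenue integrals. Our
notion of {\em load} is a version of that integral. Those results maximize
revenue, whereas here the revenue must be exactly $1$ and every agent's delay
must be bounded.

The resampling rule is analyzed with the Hoeffding
decomposition~\cite{Hoeffding48}, in the spirit of the generator approach to
Stein's method~\cite{Barbour88}. Its payments are nonnegative because of an
inequality of the self-bounding type~\cite{BLM00}. Setting one random agent
aside to balance the budget is a known device; see Faltings~\cite{Faltings04}.

\section{Model Description}

We use the model of~\cite{Guo23}. The project costs $1$, and each of $n$ agents
has a private type $v_i\in[0,1]$. A mechanism gives agent $i$ a release time
$t_i\in[0,1]$ and a payment $p_i\ge0$. Her utility is $v_i(1-t_i)-p_i$. Every
mechanism in this paper is measurable and must satisfy three constraints:
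\begin{itemize}
\item Strategy-proofness: reporting the true type maximizes an agent's utility,
whatever the others report.
\item Individual rationality: a truthful agent has nonnegative utility.
\item Ex post budget balance: either the project is built and $\sum_ip_i=1$, or
it is not built and $t_i=1$, $p_i=0$ for all $i$.
\end{itemize}
For a randomized mechanism, the first two constraints are required in
expectation and the third for every realization. Its max-delay is
$\E\max_it_i$.

Fix $v_{-i}$, and let $t(z)$ be agent $i$'s expected release time when she
reports $z$. By Myerson's characterization~\cite{Myerson81}, $t$ is
nonincreasing and her expected payment is $\int_0^z(t(y)-t(z))\,dy$. She thus
faces a mixture of posted prices of total weight $t(0)-t(1)$. In particular, if
$v_i$ is random and $z\Pr[v_i\ge z]\le\rho$ for all $z$, then
\begin{equation}\label{eq:myerson}
\E p_i\le\rho\,(t(0)-t(1)).
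\end{equation}

Write $u_i=1/v_i\in[1,\infty]$. For a profile $v$ on any set of agents, define
\[
D(v)=\min_{S\ne\emptyset}\frac{\max_{j\in S}u_j}{|S|},\qquad
F(v)=\frac1{D(v)},\qquad D^*(v)=\min\{1,D(v)\},
\]
with $D=\infty$ if there are no agents. So $F(v)$ is the best revenue from a
single price, and $D^*(v)$ is the {\bf optimal deadline}. A set $S$ attaining
the minimum is an {\em optimal coalition}. It satisfies $|S|\ge F(v)$. We write
$v_S$ for the restriction of $v$ to $S$.

Let $W_d(v)$ be the largest set $S$ with $u_j\le d|S|$ for all $j\in S$. It
exists because such sets are closed under union. These are the agents who pay
under serial cost sharing with deadline $d$. We use two consequences of the
definition.
\begin{itemize}
\item[(W1)] $W_d(v)$ grows with $d$ and with $v$. It is nonempty exactly when
$d\ge D(v)$, and it then contains every optimal coalition.
\item[(W2)] Let $C=W_d(1,v_{-i})$. Then $i\in W_d(v)$ exactly when
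$u_i\le d|C|$, and in that case $W_d(v)=C$.
\end{itemize}

The optimal deadline mechanism divides the cost equally within $W_{D^*}(v)$ and
serves these agents at time $0$. The other agents are its {\em free riders},
and their delay is $D^*(v)$. A mechanism is {\bf $\alpha$-competitive} on a
class of profiles if its delay objective is at most $\alpha$ times that of the
optimal deadline mechanism throughout the class.

\section{Minimizing Worst-Case Max-Delay and Sum-Delay}

\subsection{From Payments to Release Times}

A {\em payment rule} assigns $p_i(v)\ge0$ to every agent and profile. It is
{\em monotone} if $p_i$ is nondecreasing in $v_i$. For fixed $v_{-i}$ and
$s\ge0$, let $p_i[s]$ be agent $i$'s payment when she reports $1/\max\{1,s\}$.
Her {\bf load} is
\[
L_i(v)=\int_0^{u_i}p_i[s]\,ds .
\]
Loads are linear in the payment rule. We write $C_\lambda(v)=W_{1/\lambda}(v)$.

\begin{definition}
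For $\lambda>1$, a {\bf $\lambda$-rule} is a monotone payment rule under which
only the agents in $C_\lambda(v)$ pay, and $\sum_ip_i(v)=1$ whenever
$F(v)\ge\lambda$.
\end{definition}

Given a $\lambda$-rule $p$, we build the project exactly when $F(v)\ge\lambda$,
charge $p(v)$, and set
\begin{equation}\label{eq:times}
t_i(v)=\tau_i-M_i(v),\qquad M_i(v)=u_ip_i(v)+\int_{u_i}^\infty p_i[s]\,ds .
\end{equation}
Here $M_i(v)=0$ if $v_i=0$. We take $\tau_i=1$ if $F(v_{-i})<\lambda$, and
$\tau_i=L_i(0,v_{-i})$ otherwise.

\begin{proposition}\label{prop:implement}
Let $1.49\le\lambda\le1.495$, and let $p$ be a $\lambda$-rule such that
\begin{itemize}
\item[(a)] $L_i(v)\le\min\{1,\,1.57D(v)\}$ for all $i$ and $v$;
\item[(b)] $p_i(v)\ge0.3\lambda/|C_\lambda(v)|$ whenever $F(v)=\lambda$ and
$i\in C_\lambda(v)$.
\end{itemize}
Then the mechanism~\eqref{eq:times} satisfies the three constraints, and
$t_i(v)\le1.57D^*(v)$ for all $i$ and $v$. If $F(v)\ge3$, then also
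$t_i(v)\le L_i(v)$.
\end{proposition}

\begin{proof}
Monotonicity and (a) give $0\le M_i(v)\le L_i(0,v_{-i})\le\tau_i\le1$, so
$t_i\in[0,1]$. If the project is not built, then $M_i=0$ and $\tau_i=1$. Hence
the mechanism is ex post budget balanced. An agent of type $v_i>0$ who reports
$1/s$ has utility
\[
v_i(1-\tau_i)+v_i\Big((s-u_i)p_i[s]+\int_s^\infty p_i[y]\,dy\Big).
\]
Since $p_i[\cdot]$ is nonincreasing, the bracket is at most
$\int_{u_i}^\infty p_i[y]\,dy$, with equality at $s=u_i$. Reporting $0$ makes
the bracket $0$. A truthful agent of type $0$ pays nothing. This proves
strategy-proofness and individual rationality.

If $F(v)<\lambda$, then $1.57D^*(v)>1$. If $F(v_{-i})\ge\lambda$, then
$t_i(v)=L_i(v)-u_ip_i(v)\le L_i(v)$, and (a) applies.

In the remaining case, $F(v_{-i})<\lambda\le F(v)$. Then $i\in C_\lambda(v)$.
Put $k=|C_\lambda(v)|$ and $U=k/\lambda\ge u_i$. If $i$ reports $1/U$, the set
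$C_\lambda$ is unchanged. Every optimal coalition then contains $i$ and has at
most $k$ members, so $F$ equals $\lambda$. By (b),
$M_i(v)\ge Up_i[U]\ge0.3$, and so $t_i(v)\le0.7$.

Let $K$ be the size of an optimal coalition of $v$. If $K\le2$, then
$F(v)\le2$. If $K\ge3$, then $\frac23F(v)\le F(v_{-i})<\lambda$. In both cases
$F(v)\le1.5\lambda<3$. Since $0.7\cdot1.5\lambda<1.57$, we get
$t_i(v)\le1.57D(v)$.
\end{proof}

\subsection{The Resampling Rule}

Let $\psi_j(x)=e^{-x}x^j/j!$, and define the nondecreasing function
\[
g(\lambda)=\sum_{j\ge1}\frac{\psi_j(\min\{j,\lambda\})}{j}.
\]
The classical identity $\sum_{j\ge1}j^{j-1}e^{-j}/j!=1$ and Stirling's formula
give, for $\lambda>1$,
\begin{equation}\label{eq:gasym}
0<1-g(\lambda)\le\sum_{j>\lambda}\frac1{\sqrt{2\pi j^3}}
\le\sqrt{\frac2{\pi(\lambda-1)}}.
\end{equation}
Our goal is a monotone rule that collects $g(\lambda)$ with load at most
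\[
D_i^+=D(1,v_{-i}).
\]

We first compute the distribution of $D$ for equal revenue types. We use the
following theorem of Daniels~\cite{Daniels45}. If $N$ points are independent
and uniform on $[0,H]$ and $Nd\le H$, then with probability $1-Nd/H$ the $l$-th
smallest point exceeds $ld$ for every $l$.

Take $m$ independent uniform points in $[0,U]$ and $b\in\{0,1\}$ further points
at $0$, and put $N=m+b$. A point $x$ represents the type $1/\max\{1,x\}$. Let
$J$ be the largest $j\ge0$ such that $[0,jd]$ contains at least $j$ points.
Then $D>d$ exactly when $J<1/d$. Moreover, $J=j$ means that $[0,jd]$ contains
exactly $j$ points and that the $l$-th remaining point exceeds $(j+l)d$ for
every $l$. So for $a=d/U<1/N$ and $b\le j\le N$, Daniels' theorem gives
\begin{equation}\label{eq:ballot}
\Pr[J=j]=\binom m{j-b}(ja)^{j-b}(1-ja)^{N-j-1}(1-Na).
\end{equation}

\begin{proposition}\label{prop:mean}
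Let $k\ge\lambda>1$, with $k$ an integer. Consider one agent of type $1$ and
$k-1$ agents represented by independent uniform points in $[0,k/\lambda]$. Then
$g_k(\lambda):=\lambda\,\E D\ge g(\lambda)$.
\end{proposition}

\begin{proof}
Use~\eqref{eq:ballot} with $b=1$, $N=k$ and $U=k/\lambda$. As $D\le U/k$,
\[
g_k(\lambda)=k\sum_{j=1}^k\int_0^{\min\{j,\lambda\}/(jk)}\Pr[J=j]\,da .
\]
The derivative of $(ja)^j(1-ja)^{k-j}$ in $a$ is
$j^2(ja)^{j-1}(1-ja)^{k-j-1}(1-ka)$. Therefore
\[
g_k(\lambda)=\sum_{j=1}^k\frac1j
\Pr\big[\mathrm{Bin}(k,\min\{j,\lambda\}/k)=j\big].
\]
Use this formula to define $g_k$ on $[0,k]$. Both $g_k$ and $g$ are continuous
and vanish at $0$, so it suffices to show $g_k'(x)\ge g'(x)$ at noninteger
$x\in(0,k)$.

Put $l=\lfloor x\rfloor$, $\beta_j=\Pr[\mathrm{Bin}(k-1,x/k)=j]$ and
$\psi_j=\psi_j(x)$. Then
\[
g_k'(x)=\sum_{j>l}\frac{\beta_{j-1}-\beta_j}j
=\sum_{j>l}\frac{\beta_l-\beta_j}{j(j+1)},\qquad
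g'(x)=\sum_{j>l}\frac{\psi_l-\psi_j}{j(j+1)}.
\]
The ratio $r_j=\beta_j/\psi_j$ satisfies $r_{j+1}/r_j=(k-1-j)/(k-x)$ for $j<k$,
and it vanishes for $j\ge k$. So it is largest at $j=l$. Since both
distributions have mass $1$, we have $r_l\ge1$. Also $\psi_l\ge\psi_j$ for all
$j$. Hence $\beta_l-\beta_j\ge r_l(\psi_l-\psi_j)\ge\psi_l-\psi_j$.
\end{proof}

\begin{definition}[Resampling Rule]
Fix $\lambda>1$. Let $C=C_\lambda(v)$, $k=|C|$ and $U=k/\lambda$. Agents
outside $C$ pay nothing. For $x\in[0,U]^C$, let $\kappa_i(x)$ be the value of
$D$ when $i$ has type $1$ and every other $j\in C$ has type $1/\max\{1,x_j\}$.
Put
\[
\sigma_i=\kappa_i-\sum_{j\in C\setminus\{i\}}(\kappa_j-\kappa_i).
\]
Let $Q_i$ be the following averaging operator. Draw $s$ uniformly from $[0,1]$.
Independently for each $j\ne i$, keep $x_j$ with probability $s$, and otherwise
redraw it uniformly from $[0,U]$. Agent $i\in C$ pays
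\[
h_i(v)=\frac{g(\lambda)}{g_k(\lambda)}\cdot
\frac{(Q_i\sigma_i)\big((u_j)_{j\in C}\big)}{U}.
\]
\end{definition}

\begin{example}
Let $C=\{1,2\}$, so that $1\le U<2$. Then $\kappa_1=u_2/2$ and
$\sigma_1=u_2-u_1/2$. If $\mu$ is the mean of $\max\{1,x\}$ on $[0,U]$, then
$Q_1\sigma_1=(\mu+u_2-u_1)/2$. The agent with the higher type pays more, and
the two payments have a constant sum.
\end{example}

\begin{proposition}\label{prop:resample}
The resampling rule is nonnegative and monotone. It collects exactly
$g(\lambda)$ whenever $F(v)\ge\lambda$, and
$\int_0^\infty h_i[s]\,ds\le D_i^+$.
\end{proposition}

\begin{proof}
We first show that $\sigma_i\ge0$. Let $S$ be an optimal coalition for
$\kappa_i$. It contains $i$, because adding an agent of type $1$ improves any
coalition. Put $K=|S|$. If $j\notin S$, the coalition
$(S\setminus\{i\})\cup\{j\}$ shows that $\kappa_j\le\kappa_i$. If
$j\in S\setminus\{i\}$, the coalition $S\setminus\{i\}$ shows that
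$\kappa_j\le\kappa_iK/(K-1)$. There are $K-1$ agents of the second kind, so
$\sum_{j\ne i}(\kappa_j-\kappa_i)\le\kappa_i$.

Next, $\kappa_i$ does not depend on $x_i$, and the other $\kappa_j$ are
nondecreasing in $x_i$. So $\sigma_i$ is nonincreasing in $x_i$, and it is
constant for $x_i\le1$. The operator $Q_i$ averages only over the other
coordinates, so $Q_i\sigma_i$ has the same properties. By (W2), $C$ is fixed
for $u_i\le U$, and $h_i=0$ for $u_i>U$. Thus $h$ is nonnegative and monotone.

Let $E_j$ average over $x_j\in[0,U]$. For $T\subseteq C$, put
$\Pi_T=\prod_{j\in T}(I-E_j)\prod_{j\notin T}E_j$. These commuting projections
sum to the identity, and
\[
Q_i=\int_0^1\prod_{j\ne i}\big(E_j+s(I-E_j)\big)\,ds
=\sum_T\frac{\Pi_T}{1+|T\setminus\{i\}|}.
\]
If $j\in T$, then $\Pi_T\kappa_j=0$. The symmetry of $D$ gives
$E_{j'}\kappa_j=E_j\kappa_{j'}$, so $\Pi_T\kappa_j$ is the same function
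$\varphi_T$ for all $j\notin T$. Set $\varphi_C=0$. Since
$\sigma_i=(k+1)\kappa_i-\sum_j\kappa_j$, we obtain
\[
\Pi_TQ_i\sigma_i=
\begin{cases}
\varphi_T, & i\notin T,\\[2pt]
-\dfrac{k-|T|}{|T|}\,\varphi_T, & i\in T.
\end{cases}
\]
Summing over $i$ cancels every term with $T\ne\emptyset$. Hence
$\sum_iQ_i\sigma_i=k\varphi_\emptyset=Ug_k(\lambda)$, and the rule collects
$g(\lambda)$.

Summing over $T\not\ni i$ instead gives $E_iQ_i\sigma_i=\kappa_i$. If
$C_\lambda(1,v_{-i})$ is empty, agent $i$ never pays. Otherwise we apply this
identity with $C=C_\lambda(1,v_{-i})$, for which $\kappa_i=D_i^+$ by (W1). By
Proposition~\ref{prop:mean},
\[
\int_0^\infty h_i[s]\,ds=\frac{g(\lambda)}{g_k(\lambda)}D_i^+\le D_i^+.
\qedhere
\]
\end{proof}

\subsection{The Sliding Deadline Mechanism}

The part of the cost that remains is $w(\lambda)=1-g(\lambda)$. Put
$c(\lambda)=e^{w(\lambda)}$. Both functions are nonincreasing. Let $e_i(d,v)$
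be the serial cost share, which is $1/|W_d(v)|$ for $i\in W_d(v)$ and $0$ for
the other agents. We define
\[
r_i(v)=\int_1^{c(\lambda)}e_i\big(\min\{\xi D(v),1/\lambda\},v\big)\,
\frac{d\xi}\xi,\qquad q^\lambda=h+r .
\]

\begin{proposition}\label{prop:rule}
For every $\lambda>1$ and every set of agents, $q^\lambda$ is a $\lambda$-rule,
and its loads satisfy
\[
L_i(v)\le\min\Big\{c(\lambda)D(v),\ \frac{1+w(\lambda)}\lambda\Big\}.
\]
For $i\in C_\lambda(v)$, we also have
$q_i^\lambda(v)\ge\big(w(\lambda)-\ln(F(v)/\lambda)\big)/|C_\lambda(v)|$.
\end{proposition}

\begin{proof}
By (W1), $r$ charges only agents in $C_\lambda(v)$. It collects
$\ln c(\lambda)=w(\lambda)$ when $F(v)\ge\lambda$. The last claim follows by
keeping only the $\xi\ge F(v)/\lambda$ in the integral.

For monotonicity, fix $v_{-i}$ and let $k_d=|W_d(1,v_{-i})|$, which is
nondecreasing in $d$. By (W2), $e_i(d,v)$ equals $1/k_d$ if $u_i\le dk_d$, and
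it equals $0$ otherwise. Raise agent $i$'s report to obtain a profile $v'$. We
may assume $D(v')\le1/\lambda$, since otherwise nobody pays at either profile.
If $D(v')=D(v)$, the integrand does not decrease. If $D(v')<D(v)$, then $i$
belongs to every optimal coalition of $v'$, and so to $W_d(v')$ for all
$d\ge D(v')$. For each $\xi$, she now pays $1/k_d$ at a deadline $d$ that is no
later than before. Again the integrand does not decrease. Together with
Proposition~\ref{prop:resample}, this shows that $q^\lambda$ is a
$\lambda$-rule.

If $D_i^+>1/\lambda$, the load is $0$. Otherwise, put
$\bar D=\min\{D(v),1/\lambda\}$, and let $v^s$ be the profile in which $i$
reports $1/\max\{1,s\}$. If $s\le u_i$ and $r_i[s]>0$, then
$D_i^+\le D(v^s)\le\bar D$. Substituting $y=\xi D(v^s)$ gives
\[
r_i[s]\le\int_{D_i^+}^{c(\lambda)\bar D}
e_i\big(\min\{y,1/\lambda\},v^s\big)\,\frac{dy}y\qquad(s\le u_i).
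\]
For each fixed $d$, we have $\int_0^\infty e_i(d,v^s)\,ds\le d$. We integrate
over $s$ and add the load of $h$, which is at most $D_i^+$:
\[
L_i(v)\le D_i^++\int_{D_i^+}^{c(\lambda)\bar D}
\min\Big\{1,\frac1{\lambda y}\Big\}dy
=\int_0^{c(\lambda)\bar D}\min\Big\{1,\frac1{\lambda y}\Big\}dy .
\]
The last integral is at most $c(\lambda)\bar D$. Since $\bar D\le1/\lambda$, it
is also at most $(1+\ln c(\lambda))/\lambda$.
\end{proof}

\mech{Sliding Deadline Mechanism}{
\begin{itemize}
\item Let $\lambda_1=1.49$. Build the project exactly when $F(v)\ge\lambda_1$.
\item Charge $q^{\lambda_1}(v)$, and set the release times by~\eqref{eq:times}.
\end{itemize}}

\begin{theorem}\label{thm:main}
The sliding deadline mechanism is deterministic, strategy-proof, individually
rational and ex post budget balanced. For every $n$ and every $v\in[0,1]^n$,
its max-delay is at most $1.57D^*(v)$.
\end{theorem}

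\begin{proof}
To six decimals, the first eight terms of $g(1.49)$ are
\[
.367879,\ .125087,\ .041418,\ .011571,\ .002759,\ .000571,\ .000104,\ .000017.
\]
The other terms sum to less than $10^{-5}$. Hence
\begin{equation}\label{eq:numbers}
0.4505<w(\lambda_1)<0.4506,\qquad c(\lambda_1)<1.5693,\qquad
\frac{1+w(\lambda_1)}{\lambda_1}<0.974 .
\end{equation}
Also $w(\lambda_1)>0.3\lambda_1$. So Proposition~\ref{prop:rule} gives
conditions (a) and (b) of Proposition~\ref{prop:implement}.
\end{proof}

\begin{corollary}
The sliding deadline mechanism is $1.57$-competitive for max-delay on profiles
with at least one free rider. For $0<\beta\le1$, it is
$(1.57/\beta)$-competitive for sum-delay on profiles with at least $\beta n$
free riders. For $\beta=1/2$, this ratio is $3.14$.
\end{corollary}

\begin{proof}
On these profiles, the benchmark has max-delay $D^*$ and sum-delay at least
$\beta nD^*$, respectively.
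\end{proof}

\subsection{Max-Delay: Asymptotic Optimality}

By~\eqref{eq:gasym}, $c(\lambda)\le1+\sqrt{2/(\pi\lambda)}+O(1/\lambda)$. In a
large market, we would therefore like to use $q^\lambda$ with $\lambda$ just
below $F(v)$. We choose $\lambda$ from a small sample of agents who are not
charged. We then average over the sample, so the mechanism is deterministic.

Let $\lambda_2=1.492$, and let $m_0$ be a sufficiently large absolute integer
constant.

\mech{Sampled Sliding Deadline Mechanism}{
Let $C=C_{\lambda_2}(v)$ and $k=|C|$. Build the project exactly when $k>0$.
Agents outside $C$ pay nothing. If $0<k<m_0^8$, charge $q^{\lambda_1}(v_C)$. If
$k\ge m_0^8$, charge each agent her {\em expected} payment in the following
experiment.
\begin{itemize}
\item Pick a uniformly random {\em reserve agent} $z\in C$. Give the other
members of $C$ independent uniform labels in $[0,1]$.
\item For each integer $m\ge m_0$, let $A_m$ be the set of agents with label at
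most $m^{-8}$. Test $m$ {\em passes} if $F(v_{A_m})\ge m^4$.
\item If some test passes, take the largest such $m$, and put $A=A_m$ and
$\Lambda=(m-2)^{12}$. Otherwise, put $A=A_{m_0}$ and $\Lambda=\lambda_1$.
\item Let $B=C\setminus(A\cup\{z\})$. If $F(v_B)\ge\Lambda$, the agents in $B$
pay $q^\Lambda(v_B)$. Otherwise, $z$ pays $1$.
\end{itemize}
Set the release times by~\eqref{eq:times} with $\lambda=\lambda_2$.}

\begin{theorem}\label{thm:asym}
The sampled sliding deadline mechanism is deterministic, strategy-proof,
individually rational and ex post budget balanced. There is an absolute
constant $b_0$ such that, for every $n$ and every $v\in[0,1]^n$, its max-delay
is at most
\[
D^*\cdot\min\Big\{1.57,\ 1+\sqrt{2D^*/\pi}+b_0(D^*)^{7/12}\Big\}.
\]
\end{theorem}

\begin{proof}
We verify the hypotheses of Proposition~\ref{prop:implement} and bound the
loads along the way.

\medskip\noindent{\em The payments form a $\lambda_2$-rule.}
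Every realization collects exactly $1$. Fix $v_{-i}$, and let agent $i$ vary
her report while remaining in $C$. By (W2), $C$ does not change. Fix $z$ and
the labels. If $i=z$, her payment does not depend on her report. Otherwise,
view the tests as being run in decreasing order of $m$, so that the sample
grows. If the process stops before $i$ enters the sample, then $i\in B$, and
$(B,\Lambda)$ has been chosen without her report. If she enters the sample, she
pays nothing whatever she reports. Each realization is therefore monotone, and
so is the average. The case $k<m_0^8$ is immediate from
Proposition~\ref{prop:rule}.

\medskip\noindent{\em Reduction to members of a large $C$.}
It suffices to bound $L_i(v)$ for $i\in C$ by a nondecreasing function of
$D(v)$. Indeed, by (W2), a non-member has either load $0$ or the same load as
at the lowest report that makes her a member. Raising her report to that level
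does not increase $D$.

Suppose $k<m_0^8$. Condition (a) follows from Proposition~\ref{prop:rule},
\eqref{eq:numbers} and $D(v_C)=D(v)$. Condition (b) follows from
$C_{\lambda_1}(v_C)=C$ and
\begin{equation}\label{eq:pivot}
w(\lambda_1)-\ln(\lambda_2/\lambda_1)>0.449>0.3\lambda_2 .
\end{equation}

From now on, assume $k\ge m_0^8$. Write $F=F(v)$ and $D=D(v)$, and put
\[
x=F^{1/12},\qquad y=\max\{x,m_0\},\qquad
\ell=\max\{m_0,\lfloor x\rfloor-1\}.
\]
Then $\ell\ge y-2$. Also $k\ge y^8$, because $k\ge F$. Fix an optimal coalition
$S\subseteq C$, of size $K\ge F$. Its members have types at least $F/K$. The
implied constants below do not depend on $m_0$.

\medskip\noindent{\em A likely event.}
Let $\mathcal E$ be the event that all of the following hold:
\begin{enumerate}
\item No test with $m\ge x+1$ passes.
\item $|A_\ell|+1\le k/1000$.
\item If $x\ge m_0-1$, then $|S\cap A_\ell|+1\le K/x$.
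\item If $x\ge m_0+1$, then test $\ell$ passes.
\end{enumerate}
We claim that $\mathcal E$ fails with probability $O(y^{-20})$, conditional on
any value of $z$. For a binomial variable $X$ with mean $\mu$, we use the
Chernoff bounds
\[
\Pr[X\ge j]\le e^{-(j-\mu)^2/(2j)}\quad(j\ge\mu),\qquad
\Pr[X\le j]\le e^{-(\mu-j)^2/(2\mu)}\quad(j\le\mu).
\]

If test $m$ passes, then for some integer $j\ge m^4$, the set $A_m$ contains
$j$ agents of type at least $m^4/j$. There are at most $Fj/m^4$ such agents in
all. For $m\ge x+1$, the expected number of them in $A_m$ is at most
$j(x/m)^{12}\le j(1-1/m)$. So item~1 fails with probability at most
$\sum_{m\ge y}\sum_{j\ge m^4}e^{-j/(2m^2)}=O(y^{-20})$.

The counts in items~2 and~3 have means at most $k\ell^{-8}$ and $K\ell^{-8}$.
These items therefore fail with probabilities $e^{-\Omega(k)}$ and
$e^{-\Omega(K/x)}$, where $K/x\ge x^{11}$.

In item~4, we have $\ell\le x-1$, and $|S\cap A_\ell|$ has mean
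$\mu\ge(K-1)\ell^{-8}\ge x^4/2$. The test passes if this count reaches
\[
\frac{K\ell^4}F\le\frac K{K-1}\Big(\frac\ell x\Big)^{12}\mu
\le\Big(1-\frac1x\Big)\mu .
\]
So item~4 fails with probability at most $e^{-x^2/4}$. This proves the claim.

\medskip\noindent{\em The outcome on $\mathcal E$.}
Put $B_0=C\setminus(A_\ell\cup\{z\})$. Either $\ell=m_0$, or test $\ell$ passes
by item~4. In both cases $B\supseteq B_0$. If no test passes, item~2 gives
$F(v_B)\ge0.999\lambda_2>\Lambda$. If some test passes, item~1 gives $x>m_0-1$
and $\Lambda\le(x-1)^{12}$. Item~3 then gives $F(v_B)\ge(1-1/x)F\ge\Lambda$.
Hence the reserve agent pays nothing on $\mathcal E$.

Moreover, $c(\Lambda)\le c^*$ on $\mathcal E$, where $c^*=c((x-4)^{12})$ if
$x\ge m_0+1$, and $c^*=c(\lambda_1)$ otherwise.

\medskip\noindent{\em Loads.}
In a realization with $i\in B$, agent $i$'s load is at most
$\min\{c(\Lambda)D(v_B),0.974\}$, by Proposition~\ref{prop:rule}
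and~\eqref{eq:numbers}. In a realization with $i\in A$, it is $0$. She is the
reserve agent with probability $1/k$. In that case her load is $0$ on
$\mathcal E$, and it is always at most $u_i\le k$. Consequently,
\begin{equation}\label{eq:loads}
L_i(v)\le0.974+O(y^{-20}),\qquad
L_i(v)\le c^*\,\E\min\{1,D(v_{B_0})\}+O(y^{-20}).
\end{equation}
Let $Z=|S\setminus B_0|$. Using the coalition $S\cap B_0$, or the inequality
$KD\ge1$ if that set is empty, we get
\[
\min\{1,D(v_{B_0})\}\le\frac{KD}{\max\{1,K-Z\}}
\le D\Big(1+\frac{2Z}K+K\,\mathbf 1[Z>K/2]\Big).
\]
Each agent is missing from $B_0$ with probability at most
$\eta=\ell^{-8}+1/k=O(y^{-8})$. These events are pairwise negatively
correlated, so $\operatorname{Var}Z\le\E Z\le K\eta$. Chebyshev's inequality
gives $\Pr[Z>K/2]\le16\eta/K$. The expectation in~\eqref{eq:loads} is thus at
most $(1+18\eta)D$. Since $y^{-12}\le D$,
\begin{equation}\label{eq:final}
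L_i(v)\le\big(c^*+O(y^{-8})\big)D .
\end{equation}
We have $c^*<1.5693$ and $y\ge m_0$. So \eqref{eq:loads} and~\eqref{eq:final}
give condition (a) once $m_0$ is large enough.

\medskip\noindent{\em Condition (b).}
If $F=\lambda_2$, no test can pass. With probability $1-O(m_0^{-8})$, the event
$\mathcal E$ holds and $i\in B$. Then $C_{\lambda_1}(v_B)=B$ by item~2, and
$F(v_B)\le\lambda_2$. By Proposition~\ref{prop:rule} and~\eqref{eq:pivot},
agent $i$ pays at least $0.449/k$. This gives (b) once $m_0$ is large enough.

\medskip
Proposition~\ref{prop:implement} now gives the three constraints and the ratio
$1.57$. For $x\ge m_0+1$, equations \eqref{eq:gasym} and~\eqref{eq:final} give
\[
L_i(v)\le D\Big(1+\sqrt{2/\pi}\,x^{-6}+O(x^{-7})\Big)
=D\Big(1+\sqrt{2D/\pi}+O(D^{7/12})\Big).
\]
For these profiles $t_i(v)\le L_i(v)$. On all other profiles, $D^*$ is bounded
below by a positive constant. There the second bound follows from the first by
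taking $b_0$ large.
\end{proof}

\subsection{Lower Bounds}

\begin{theorem}\label{thm:lower}
Suppose we are given a mechanism for each number of agents.
\begin{enumerate}
\item If these mechanisms are $\alpha$-competitive for max-delay on profiles
with a free rider, then $\alpha>1.34$. If they are also deterministic, then
$\alpha>1.497$.
\item Let $\gamma\ge0$ and $\delta>0$ be constants. If their max-delay is at
most $D^*(1+\gamma\sqrt{D^*})$ on all profiles with a free rider and
$D^*\le\delta$, then $\gamma\ge\sqrt{2/\pi}$. This holds for randomized
mechanisms as well.
\end{enumerate}
\end{theorem}

Both parts follow from one inequality. Define
\[
G(\lambda)=\frac12+\sum_{j\ge1}\int_0^{\min\{1,\lambda/j\}}
(1-\rho)\psi_j(j\rho)\,d\rho .
\]

\begin{proposition}\label{prop:lower}
Let $\lambda>1$. Suppose that for every $n$, some mechanism has max-delay at
most $\alpha D(v)$ on every profile that contains a type $0$ and has
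$F(v)\ge\lambda-1$. Then $\alpha\,(G(\lambda)+e^{-\lambda}/\lambda)\ge1$. If
the mechanisms are deterministic and $\alpha<\lambda$, then
$\alpha G(\lambda)\ge1$.
\end{proposition}

\begin{proof}
Take $k>\lambda$ and $U=k/\lambda$. Give agents $1,\dots,k$ the types
$1/\max\{1,x_i\}$, with the $x_i$ independent and uniform on $[0,U]$. Add one
agent of type $0$, who never pays. We always have $F(v)\ge\lambda$ and
$F(v_{-i})\ge\lambda-1$. Also $z\Pr[v_i\ge z]\le1/U$ for all $z$, and
$\Pr[v_i=1]=1/U$.

Let $\nu(v)$ be the probability that the project is not built. Every expected
release time is at least $\nu(v)$, so $\nu(v)\le\alpha/\lambda$ on the support
of our distribution. By~\eqref{eq:myerson},
\[
\E p_i\le\frac1U\,\E\big[\alpha D(v_{-i})-\nu(1,v_{-i})\big]
=\frac\alpha U\,\E D(v_{-i})-\E\big[\nu(v)\mathbf 1[v_i=1]\big].
\]
Sum over $i\le k$. Budget balance makes the left side $1-\E\nu$, so
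\[
1\le\alpha\lambda\,\E D(v_{-1})
+\E\big[\nu(v)\mathbf 1[\text{no type equals }1]\big].
\]
The last term is at most $(\alpha/\lambda)(1-\lambda/k)^k\le\alpha
e^{-\lambda}/\lambda$. For a deterministic mechanism with $\alpha<\lambda$, it
is $0$, because $\nu\in\{0,1\}$.

Now let $k\to\infty$, and apply~\eqref{eq:ballot} with $b=0$ and $N=k-1$. For
fixed $\rho=\lambda d\in(0,1)$, we have
$\Pr[J=j]\to(1-\rho)\psi_j(j\rho)$. Since $D(v_{-1})\le U/(k-1)\to1/\lambda$,
bounded convergence gives
\begin{equation}\label{eq:G}
\lambda\,\E D(v_{-1})\to\int_0^1\sum_{0\le j<\lambda/\rho}
(1-\rho)\psi_j(j\rho)\,d\rho=G(\lambda).
\end{equation}
This proves both inequalities.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
An agent of type $0$ is a free rider, so Proposition~\ref{prop:lower} applies.
Let $T_j(x)=\sum_{l\ge j}\psi_l(x)$. The $j$-th term of the sum defining $G$
equals
\[
\frac{T_{j+1}(x)}j-\frac{(j+1)T_{j+2}(x)}{j^2},\qquad x=\min\{j,\lambda\}.
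\]
Its values, to five decimals, are as follows. The last column uses the bound
$T_{j+1}(x)/j$.
\begin{center}
\begin{tabular}{c|ccccccc}
$\lambda$ & $j=1$ & $2$ & $3$ & $4$ & $5$ & $6$ & all $j\ge7$\\ \hline
$1.5$ & .10364 & .04634 & .01362 & .00325 & .00067 & .00012 & $<.0001$\\
$2.5$ & .10364 & .05450 & .03244 & .01407 & .00500 & .00154 & $<.0008$
\end{tabular}
\end{center}
Thus $G(2.5)+e^{-2.5}/2.5<0.745$, which gives $\alpha>1.34$. Also
$G(1.5)<0.668$. So deterministic mechanisms have either $\alpha\ge1.5$ or
$\alpha\ge1/0.668>1.497$.

For part~2, take $\lambda$ large and $\alpha=1+\gamma/\sqrt{\lambda-1}$.
Proposition~\ref{prop:lower} gives
\begin{equation}\label{eq:gamma}
1-G(\lambda)\le\frac\gamma{\sqrt{\lambda-1}}+\frac{e^{-\lambda}}\lambda .
\end{equation}
The numbers $(1-\rho)\psi_j(j\rho)$, $j\ge0$, are limits of probabilities of
disjoint events, so their sum is at most $1$. Fix $\theta\in(0,1)$.
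By~\eqref{eq:G} and the identity
$\frac d{d\rho}\psi_j(j\rho)=j\frac{1-\rho}\rho\psi_j(j\rho)$,
\[
1-G(\lambda)\ge\sum_{j\ge\lambda/\theta}\int_\theta^1
(1-\rho)\psi_j(j\rho)\,d\rho
\ge\sum_{j\ge\lambda/\theta}\frac\theta j\,\psi_j(j)
\Big(1-(\theta e^{1-\theta})^j\Big).
\]
Since $\theta e^{1-\theta}<1$, Stirling's formula shows that the right side is
$(\theta^{3/2}+o(1))\sqrt{2/(\pi\lambda)}$. Compare this with~\eqref{eq:gamma},
let $\lambda\to\infty$, and then let $\theta\to1$.
\end{proof}

\section{Minimizing Expected Max-Delay}

In this section, the types are i.i.d.\ with a fixed density $f$ that is
positive and continuous on $[0,1]$. Let $R^*=\max_zz\Pr[v_i\ge z]$.

\begin{theorem}
As $n\to\infty$, the expected max-delay of the sampled sliding deadline
mechanism is $(1+o(1))/(nR^*)$. Every mechanism has expected max-delay at least
$(1-o(1))/(nR^*)$, even if it is randomized and depends on $f$.
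\end{theorem}

\begin{proof}
Fix $\delta\in(0,1)$. Counting the agents who accept the optimal posted price
shows that $F(v)\ge(1-\delta)nR^*$, except with probability $e^{-\Omega(n)}$.
Theorem~\ref{thm:asym} then gives the upper bound, as $\delta$ is arbitrary.

For the lower bound, let $m(v)$ be the max-delay of a mechanism at $v$, and put
$\mu=\E m(v)$ and $P=\Pr[v_i\le\delta]$. The project is built with probability
at least $1-\mu$.

Fix $v_{-i}$, and let $t(z)$ be agent $i$'s expected release time. Her expected
payment is at most $\int_0^\delta t(z)\,dz$ plus the payment associated with
the function $z\mapsto t(\max\{z,\delta\})$. By~\eqref{eq:myerson}, the second
part has expectation at most $R^*t(\delta)$. Since $t$ is nonincreasing and
$t(z)\le m(z,v_{-i})$, it follows that
\[
\E p_i\le\Big(\frac{R^*}P+\frac1{\min f}\Big)
\E\big[m(v)\mathbf 1[v_i\le\delta]\big].
\]
At most $(1+\delta)nP$ agents have type at most $\delta$, except with
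probability $e^{-\Omega(n)}$. Summing over $i$ and using $m\le1$, we obtain
\[
1-\mu\le(1+\delta)\Big(R^*+\frac P{\min f}\Big)n\mu+o(1).
\]
Let $n\to\infty$ and then $\delta\to0$, so that $P\to0$.
\end{proof}

\section{Conclusion and Future Work}

For types bounded by the project cost and profiles with a free rider, we
reduced the competitive ratio for max-delay from $4$ to $1.57$, without using
randomization. We also determined the optimal large-market ratio up to its
second-order term, $1+\sqrt{2D^*/\pi}$. One deterministic prior-free mechanism
achieves both guarantees.

We did not determine the exact worst-case ratio. It lies between $1.497$ and
$1.57$ for deterministic mechanisms, and between $1.34$ and $1.57$ for
randomized ones. Our sum-delay ratio comes directly from the max-delay bound,
and we do not claim that it is tight. The constant $m_0$ is large, so the
sampled mechanism improves on the basic one only in very large markets.
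Finally, our payments are explicit integrals, but we have not shown how to
evaluate them exactly in polynomial time.

\end{document}
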